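# Estimating nonlocal observables from a single setting of common randomized measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common randomized measurements use a classical model of a quantum state, the prior, to cancel fluctuations between measurement settings. They leave the shot noise unchanged, and for local measurements this noise grows exponentially with the weight of the observable. We show that a sufficiently scrambled prior removes this cost as well. For almost every pure $N$-qubit prior, and every state within infidelity $\epsilon$ of it, $\mathcal O(N/\epsilon^2)$ shots in *one* random product basis give *all* $4^N$ Pauli expectation values with error $\mathcal O(\epsilon)$, down to exponentially small $\epsilon$. The prior alone gives an error of order $\sqrt\epsilon$. We extend the result to long lists of arbitrary observables, and to random matrix-product-state priors, for which Pauli strings are estimated in polynomial time. We also show that an error of order $\epsilon$ is optimal among single-copy protocols with at most $2^N$ shots, and that the bond dimension of the prior must grow as a power of $N$.

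---

*Introduction—* Classical shadows built from random Pauli measurements let one choose observables after the data have been taken [1,2]. Their main limitation is locality. A Pauli string on $N_A$ qubits is diagonal in a random setting with probability $3^{-N_A}$, and the other settings are discarded. Covering even a fixed fraction of all $N$-qubit strings in this way takes $3^{3N/4+o(N)}$ settings [3].

Vermersch *et al.* introduced common randomized measurements (CRM) to exploit an approximation $\sigma$ of the experimental state $\rho$ during post-processing [4]. With $N_U$ settings and $N_M$ shots per setting, their variance bound for a Pauli string $O$ is
$$\frac{3^{N_A}}{N_U}\Big(\mathrm{Tr}[O(\rho-\sigma)]^2+\frac1{N_M}\Big).$$
A good prior suppresses the first term. Combined with entangling measurements, this has since reduced the number of settings needed for fidelity estimation [5] and tomography [6]. The second term is unaffected, even by a perfect prior. We therefore ask whether a prior can also remove the locality restriction. Can it turn a setting in which $O$ was *not* measured into an estimate of $O$?

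A simple case suggests that it can. Let $\sigma=|\psi\rangle\langle\psi|$ have infidelity $\epsilon$ with $\rho$, and let a Pauli string $S$ stabilize $|\psi\rangle$ and commute with $O$. Then $OS$ acts on $|\psi\rangle$ exactly as $O$ does, and their expectation values in $\rho$ differ by at most $2\epsilon$. It is thus enough that $OS$ be diagonal in the measured basis. This is the freedom used to move logical operators in stabilizer codes [7]. A generic prior has no stabilizers, but we construct a diagonal substitute for $O$ whose action on $|\psi\rangle$ is correct up to a residual vector. The residual is not small. However, the residuals of different settings are nearly orthogonal, so a given experimental error can overlap with only a few of them.

In this work, we use this mechanism to reduce the error of the prior from $\sqrt\epsilon$ to $\epsilon$ with a single setting, and we prove corresponding limits. No noise model is assumed. The closest result we know is that of Mao *et al.* [8], who show that random Pauli measurements capture a constant fraction of the quantum Fisher information at a Haar-random state. That statement concerns infinitesimal changes of a pure state, with a new setting for each shot. As we explain below, it does not imply a guarantee at finite $\epsilon$ with polynomially many shots. Canceling the first-order error of a trial state is also a standard idea in quantum Monte Carlo [9], and simulated amplitudes have been used to certify [10,11] and benchmark [12] quantum states.

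*Randomized measurements & priors—* A setting $U$ assigns to each qubit one of the bases $X,Y,Z$, independently and uniformly. We write $|e_s\rangle=U^\dagger|s\rangle$ for its basis vectors, and $\widehat P_\rho(s|U)$ for the outcome frequencies in $N_M$ independent shots. The prior $\sigma=|\psi\rangle\langle\psi|$ predicts $P_\sigma(s|U)=|\langle e_s|\psi\rangle|^2$. The state $\rho$ is arbitrary subject to $\langle\psi|\rho|\psi\rangle\ge1-\epsilon$. It may depend on $\psi$, but not on $U$. Observables are Hermitian with operator norm $\|O\|\le1$, and $C,c$ denote positive absolute constants.

For one setting, the CRM estimator has the form
$$\hat O=\mathrm{Tr}(O\sigma)+\sum_s\big[\widehat P_\rho(s|U)-P_\sigma(s|U)\big]\,h(s).\tag{1}$$
Reference [4] uses the score $h(s)=\langle e_s|\mathcal M^{-1}(O)|e_s\rangle$, where $\mathcal M^{-1}$ acts on each qubit as $A\mapsto3A-\mathrm{Tr}(A)\mathbb 1$. This score vanishes for every Pauli string that is not diagonal in $U$.

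*Prior-dependent scores—* We keep Eq. (1) and let the score depend on the prior. Define
$$\kappa(u,w)=\frac{6\,\mathrm{Re}(\bar uw)}{|u|^2+|w|^2}\in[-3,3],\qquad\kappa(0,0)=0,$$
and
$$h(s)=m_s+\nu_s\,\kappa\Big(\langle e_s|\psi\rangle,\ \frac{\langle e_s|(O-m_s)|\psi\rangle}{\nu_s}\Big).\tag{2}$$
Here $m_s$ and $\nu_s$ are the mean and standard deviation of $O$ in the product state $|e_s\rangle$, and $h(s)=m_s$ if $\nu_s=0$. A diagonal Pauli string is thus read off directly. For any other string, $h(s)=\kappa(\langle e_s|\psi\rangle,\langle e_s|O|\psi\rangle)$, which requires two amplitudes of the prior. The estimator does not use $\epsilon$.

The diagonal substitute for $O$ is $D=\sum_sh(s)|e_s\rangle\langle e_s|$, and its residual is $|\xi_{U,O}\rangle=(D-O)|\psi\rangle$. Given a list of $M$ observables, set
$$\eta(\psi)=2\sup_{\|\phi\|\le1}\mathbb E_U\max_O|\langle\phi|\xi_{U,O}\rangle|.\tag{3}$$
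We show in the supplemental material (SM), App. A, that for every prior and every $\rho$ as above,
$$\mathbb E\max_O\big|\hat O-\mathrm{Tr}(O\rho)\big|\le5\epsilon+\eta(\psi)\sqrt\epsilon+\sqrt{\frac{20\ln(2M)}{N_M}}.\tag{4}$$
The expectation is over the single setting and the shots. The weight of $O$ has disappeared from the shot noise, and $\eta$ is the factor by which the first-order error of the prior survives. The next two examples show that it can be very small.

*Example 1: Haar-random priors—* Let $|\psi\rangle=V|0\cdots0\rangle$ with $V$ Haar random. The list may contain two kinds of observables. The first kind is any $O$ chosen independently of $V$. The second is $O=VO_0V^\dagger$ with $O_0$ independent of $V$, which describes a property in the frame of the preparation circuit. For the second kind, we take $m_s$ and $\nu_s$ in Eq. (2) to be the mean and standard deviation of $O$ in $|\psi\rangle$. Equation (4) still applies. For every such list we prove (SM, Apps. B and C) that
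$$\mathbb E_V\,\eta(\psi)\le C\Big[0.9^N+\big(2^{-N}\ln(2M)\big)^{1/4}\Big].\tag{5}$$
This is our main result. The right-hand side is exponentially small even for $M=\exp(2^{N/2})$.

Take the list of all $4^N$ Pauli strings. By Markov's inequality, $\eta\le0.9^{N/2}$ for all but a fraction $C\,0.9^{N/2}$ of priors. For each remaining prior, each $\epsilon\ge0.9^N$, and *every* $\rho$ within infidelity $\epsilon$, one setting with $N_M\ge N/\epsilon^2$ shots gives
$$\mathbb E\max_P\big|\hat P-\mathrm{Tr}(P\rho)\big|\le13\,\epsilon.\tag{6}$$
Only a fraction $2^{-N}$ of these strings is diagonal in the measured basis.

*Example 2: Matrix-product-state priors—* Haar-random priors cannot be stored efficiently, so we turn to matrix product states (MPS), the priors used in Ref. [4]. Divide a chain of $N=4kn$ qubits into $n$ blocks of $4k$ qubits. Let each pair of neighboring blocks share $k$ Bell pairs, and put the other qubits in $|0\rangle$. Then apply an independent Haar-random unitary to each block. This construction is related to the two-layer circuits of Ref. [13], and gives an MPS of bond dimension at most $\chi=8^k$. For the list of all Pauli strings we prove (SM, App. C) that
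$$\mathbb E\,\eta(\psi)\le C\,N^{3/2}\chi^{-1/6}.\tag{7}$$
Blocks of logarithmic size, and hence a polynomial bond dimension, make this smaller than any prescribed inverse power of $N$.

Any requested string is then estimated in time $\mathrm{poly}(N,\chi,N_M)$. Indeed, MPS amplitudes can be evaluated and sampled efficiently in a product basis. The simulated sum in Eq. (1) can therefore be replaced by an average over $N_M$ classical samples, which at most doubles the last term of Eq. (4).

*Limits on the use of a prior—* We prove three limits in the SM, App. D.

First, the term proportional to $\epsilon$ is unavoidable. Fix any pure prior and any protocol that measures at most $2^N$ copies one at a time, possibly adaptively and in entangled bases. Then some $\rho$ within infidelity $\epsilon$ has
$$\mathbb E\max_P\big|\hat P-\mathrm{Tr}(P\rho)\big|\ge\epsilon/6.\tag{8}$$
This follows by mixing the hard instances of Chen, Cotler, Huang and Li [14] into the prior. Together with Eq. (6), it shows that one random product basis reaches, up to a constant, the best accuracy of any such protocol.

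Second, the prior must be entangled. Let $R(O)$ be the smallest worst-case mean absolute error of any estimator of $\mathrm{Tr}(O\rho)$ that uses $N_U$ random Pauli settings with $N_M$ shots each. The worst case is over $\rho$ within infidelity $\epsilon$. For *every* MPS prior of bond dimension at most $\chi$, the average over Pauli strings satisfies
$$\mathbb E_PR(P)\ge2\sqrt{\epsilon(1-\epsilon)}\,\Big[1-3N_UN_M\exp\Big(-\frac{\lfloor N/\ell\rfloor}{24\cdot3^{\ell}}\Big)\Big],\qquad\ell=\lceil\log_2(2\chi^2)\rceil.\tag{9}$$
Since $3^\ell\le9\chi^{3.17}$, polynomially many shots leave the error at order $\sqrt\epsilon$ whenever $\chi\le N^{0.3}$. The bond dimension must therefore grow as a power of $N$, as it does in Example 2.

Third, the list in Example 1 cannot contain all observables. For a typical Haar-random prior, beating the order $\sqrt\epsilon$ for $O\propto|0\cdots0\rangle\langle\psi|+\mathrm{h.c.}$ takes exponentially many shots in random Pauli settings. The Fisher-information bound of Ref. [8] holds in this direction too, which is why it cannot give Eq. (6) on its own.

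*Conclusion and outlook—* When the prior enters the score as well as the subtracted term, local randomized measurements reach observables of any weight, at an accuracy set by the infidelity of the prior. Error bars require a bound on $\epsilon$, which for Haar-random priors can be certified with additional Pauli measurements [11]. Our guarantees concern typical priors in the stated ensembles, and we have not optimized the constants for small systems. It remains open to locate the critical bond dimension between $N^{0.3}$ and $N^{9}$, and to treat mixed priors and multi-copy observables.

---

# Supplemental Material

## Appendix A: Error bound for a general prior

In this appendix, we prove Eq. (4). Its right-hand side increases with $\epsilon$, so we may assume $\epsilon=1-\langle\psi|\rho|\psi\rangle$. For both kinds of observables, $m_s^2+\nu_s^2\le1$. Hence $|h(s)|\le|m_s|+3\nu_s\le\sqrt{10}$ and $\|D-O\|\le5$. In particular, $\eta\le10$.

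Given $U$, the estimator is a constant plus an average of $N_M$ independent variables bounded by $\sqrt{10}$. By Hoeffding's lemma, its deviation from its conditional mean is sub-Gaussian with variance parameter $10/N_M$. The largest of the $M$ absolute deviations therefore has expectation at most $\sqrt{20\ln(2M)/N_M}$.

The conditional mean differs from $\mathrm{Tr}(O\rho)$ by $\mathrm{Tr}[(D-O)(\rho-\sigma)]$. With $Q=\mathbb 1-\sigma$, we have
$$\rho-\sigma=Q\rho Q+|\phi\rangle\langle\psi|+|\psi\rangle\langle\phi|,\qquad|\phi\rangle=Q\rho|\psi\rangle-\tfrac\epsilon2|\psi\rangle.$$
Here $Q\rho Q$ is positive with trace $\epsilon$. Since $\rho^2\le\rho$, we also have $\|\phi\|^2\le\epsilon(1-\epsilon)+\epsilon^2/4\le\epsilon$. Thus
$$\big|\mathrm{Tr}[(D-O)(\rho-\sigma)]\big|\le5\epsilon+2|\langle\phi|\xi_{U,O}\rangle|.$$
The vector $\phi$ depends on neither $U$ nor $O$. Maximizing over $O$ and averaging over $U$ gives Eq. (4).

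## Appendix B: Near-orthogonality of the residuals

In this appendix, we prove one estimate that covers both examples.

### 1. General statement

Split the qubits into a block of $b$ qubits, of dimension $q=2^b$, and a remainder, which may be empty. We now write the basis of a setting as $e_s\otimes f_t$, with $e_s$ on the block. If $U$ and $U'$ differ on $j$ qubits of the block, then
$$\mu(U,U'):=\max_{s,s'}|\langle e_s|e'_{s'}\rangle|=2^{-j/2}.$$
For independent settings, $\mathbb E\mu=[(1+\sqrt2)/3]^b\le0.81^b$.

A *probe* for $U$ is a triple $a=(A,\alpha,\beta)$. Here $A$ is a Hermitian operator on the block with $\|A\|\le2$ and $\nu_s:=\|Ae_s\|\le1$. The vectors $\alpha_t,\beta_t\in\mathbb C^q$ together span at most $r$ dimensions, and satisfy $\|\alpha_t\|=\|\beta_t\|$ and $\sum_t\|\alpha_t\|^2=1$. We require one of the following:

(i) $\langle e_s|A|e_s\rangle=0$ for all $s$;

(ii) $A$ is a nonnegative multiple of $\mathbb 1$, and $\langle\alpha_t|\beta_t\rangle=0$ for all $t$.

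We omit indices with $\nu_s=0$ from all sums, and put $g_s=Ae_s/\nu_s$. Define $\Psi(u,w)=\kappa(u,w)u-w$ and, for any $q\times q$ matrix $X$,
$$\xi_a(X)=\sum_{s,t}\nu_s\,\Psi\big(\langle e_s|X|\alpha_t\rangle,\langle g_s|X|\beta_t\rangle\big)\,e_s\otimes f_t.\tag{B1}$$

Suppose that each setting $U$ comes with a fixed set $\mathcal A(U)$ of at most $M$ probes, and let $V$ be a Haar-random unitary on the block. We will show that
$$\mathbb E_V\sup_{\|\phi\|\le1}\mathbb E_U\max_{a\in\mathcal A(U)}|\langle\phi|\xi_a(V)\rangle|\le C\Big[0.9^b+\Big(\frac{r+\ln(2M)}q\Big)^{1/4}\Big].\tag{B2}$$

We first record a continuity bound. The function $\Psi$ is positively homogeneous of degree one and smooth away from the origin. It is therefore Lipschitz on $\mathbb C^2$, with an absolute constant $L$. Using $\nu_s\le1$ and $\nu_s\langle g_s|=\langle e_s|A$, we obtain
$$\|\xi_a(X)-\xi_a(Y)\|^2\le L^2\sum_t\big(\|(X-Y)\alpha_t\|^2+4\|(X-Y)\beta_t\|^2\big)\le5L^2\|X-Y\|^2.\tag{B3}$$
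In particular, $\|\xi_a(V)\|\le\sqrt5L$ for every unitary $V$.

### 2. Gaussian matrices

Let $u,w$ be independent standard complex Gaussians. Write $|u|^2=x\tau$ and $|w|^2=x(1-\tau)$, and let $\theta$ be their relative phase. Then $x,\tau,\theta$ are independent, $\mathbb Ex=2$, and $\tau\in[0,1]$ and $\theta$ are uniform. Since $\kappa=6\sqrt{\tau(1-\tau)}\cos\theta$,
$$\mathbb E[\kappa u\bar w]=6\cdot2\cdot\tfrac16\cdot\tfrac12=1,\qquad\mathbb E[\kappa^2|u|^2]=36\cdot2\cdot\tfrac1{12}\cdot\tfrac12=3.$$
It follows that $\mathbb E[\Psi\bar w]=0$ and $\mathbb E|\Psi|^2=2$. This is the reason for the factor 6 in $\kappa$. The symmetry $w\to-w$ gives $\mathbb E[\Psi\bar u]=0$. A common phase rotation of $u$ and $w$ gives $\mathbb E\Psi=\mathbb E[\Psi u]=\mathbb E[\Psi w]=0$. Thus $\Psi$ is orthogonal to every affine function of $u,w,\bar u,\bar w$.

Let $G$ have independent complex Gaussian entries of variance $1/q$. For $X=G$, the two arguments of $\Psi$ in Eq. (B1) have the same variance $\|\alpha_t\|^2/q$. Their covariance is $\langle g_s|e_s\rangle\langle\alpha_t|\beta_t\rangle/q$, which vanishes by (i) or (ii), so they are independent. Conditioning an affine function of $G,\bar G$ on these two variables gives an affine function of them and their conjugates. Every coefficient in Eq. (B1) is therefore orthogonal to all affine functions of $G,\bar G$.

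Write $\xi_a(G)=\sum_se_s\otimes y_s$. Then $\mathbb E\|y_s\|^2=2\nu_s^2/q$. Moreover, $y_s$ is a function of $\Pi_sG$, where $\Pi_s$ projects onto $\mathrm{span}(e_s,g_s)$. Let primes denote the same objects for a probe $a'$ of a setting $U'$. We claim that
$$|\mathbb E\langle y_s|y'_{s'}\rangle|\le\|\Pi_s\Pi'_{s'}\|^2\,\frac{2\nu_s\nu'_{s'}}q.\tag{B4}$$
This is a form of Gebelein's inequality. In the Hermite expansion, the functions of degree $p$ are identified with symmetric $p$-tensors, and conditioning on $\Pi G$ acts on them as the $p$-th tensor power of the projection $G\mapsto\Pi G$ [15]. Different degrees are orthogonal. In degree $p$, the correlation between a function of $\Pi G$ and a function of $\Pi'G$ is at most $\|\Pi\Pi'\|^p$ times the product of their $L^2$ norms. Degrees 0 and 1 are absent here. Summing over degrees and over the coordinates of $y_s,y'_{s'}$ in a common basis, with the Cauchy–Schwarz inequality, gives Eq. (B4).

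The vector $g_s$ is orthogonal to $e_s$ in case (i) and equal to it in case (ii). Hence
$$\sum_s\nu_s^2\Pi_s\le\mathbb 1+A^2\le5\cdot\mathbb 1,\qquad\sum_s\mathrm{Tr}\,\Pi_s\le2q.$$
Using $\|\Pi\Pi'\|^2\le\mathrm{Tr}(\Pi\Pi')$ and $2\nu\nu'\le\nu^2+\nu'^2$, we find
$$|\mathbb E\langle\xi_a(G)|\xi_{a'}(G)\rangle|\le\frac\mu q\sum_{s,s'}(\nu_s^2+\nu'^2_{s'})\,\mathrm{Tr}(\Pi_s\Pi'_{s'})\le20\,\mu(U,U').\tag{B5}$$

### 3. Haar-random unitaries

The two probes involve $X$ only through its restriction to a subspace of dimension $r'\le2r$. Restrict $G$ to this subspace and take its polar decomposition $G=W|G|$. By unitary invariance, $W$ is distributed as the restriction of $V$. Furthermore,
$$\mathbb E(G-W)^\dagger(G-W)=\mathbb E(|G|-\mathbb 1)^2\le\mathbb E(G^\dagger G-\mathbb 1)^2=\frac{r'}q\mathbb 1.$$
The first inequality of Eq. (B3) gives $\mathbb E\|\xi_a(G)-\xi_a(W)\|^2\le10L^2r/q$, and likewise for $a'$. All these vectors have bounded second moments, so Eq. (B5) implies
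$$|\mathbb E\langle\xi_a(V)|\xi_{a'}(V)\rangle|\le20\mu+C\sqrt{r/q}.$$

We next use concentration on the unitary group [16]. If a real function $F$ on $\mathrm U(q)$ is $\Lambda$-Lipschitz in the Hilbert–Schmidt norm, then $\Pr[|F-\mathbb EF|\ge z]\le2e^{-cqz^2/\Lambda^2}$. By Eq. (B3), this applies with $\Lambda=10L^2$ to the real and imaginary parts of $\langle\xi_a(V)|\xi_{a'}(V)\rangle$. For fixed $U,U'$ there are at most $M^2$ pairs of probes, so
$$\mathbb E_V\max_{a,a'}|\langle\xi_a(V)|\xi_{a'}(V)\rangle|\le20\,\mu(U,U')+C\sqrt{\frac{r+\ln(2M)}q}.\tag{B6}$$

Finally, fix $V$ and $\phi$ with $\|\phi\|\le1$. For each $U$, choose a probe $a(U)$ maximizing $|\langle\phi|\xi_a\rangle|$, and a phase $z_U$ making $z_U\langle\phi|\xi_{a(U)}\rangle$ nonnegative. Then
$$\mathbb E_U\max_a|\langle\phi|\xi_a\rangle|\le\big\|\mathbb E_U\,z_U\xi_{a(U)}\big\|\le\Big(\mathbb E_{U,U'}\max_{a,a'}|\langle\xi_a|\xi_{a'}\rangle|\Big)^{1/2}.$$
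The last expression does not depend on $\phi$. We take the supremum over $\phi$ and average over $V$. Jensen's inequality, Eq. (B6), and $\mathbb E\mu\le0.81^b$ give Eq. (B2). ∎

## Appendix C: Bounds for the two families of priors

### 1. Haar-random priors

Take the block to be the whole system, so that there is no index $t$, and let $\alpha=|0\cdots0\rangle$. By Eq. (2),
$$\langle e_s|\xi_{U,O}\rangle=\nu_s\,\Psi\big(\langle e_s|\psi\rangle,\ \langle e_s|(O-m_s)|\psi\rangle/\nu_s\big),\tag{C1}$$
and this coefficient vanishes if $\nu_s=0$.

For an observable of the first kind, take $A=O-\sum_sm_s|e_s\rangle\langle e_s|$, with the sum over the full basis, and $\beta=\alpha$. Then $\|A\|\le2$, and $Ae_s=(O-m_s)e_s$ has norm $\nu_s$. This is a probe of type (i).

For the second kind, write $O_0\alpha=m\alpha+\nu\beta$ with $\nu\ge0$ and $\beta$ a unit vector orthogonal to $\alpha$. Taking $A=\nu\mathbb 1$ gives a probe of type (ii).

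In both cases the probe is independent of $V$, and $\xi_{U,O}=\xi_a(V)$. Equation (B2) with $b=N$ and $r=2$ proves Eq. (5).

### 2. Matrix-product-state priors

Write $\psi=(V_1\otimes\cdots\otimes V_n)\psi_0$, where $\psi_0$ is the chain of Bell pairs. Now $b=4k$ and $q=16^k$. The Schmidt rank at a boundary between blocks is $2^k$. Every cut lies within $2k$ qubits of such a boundary or of an end of the chain, so the bond dimension is at most $8^k$.

If a Pauli string $P$ is diagonal in $U$, then $\xi_{U,P}=0$. Otherwise $m_s=0$ and $\nu_s=1$, and the factor $P_j$ of $P$ on some block $j$ has zero diagonal. Fix all $V_i$ with $i\ne j$, and write
$$\psi=\sum_tV_j\alpha_t\otimes f_t,\qquad P\psi=\sum_tP_jV_j\gamma_t\otimes f_t.$$
Outside block $j$, the string $P$ flips a fixed set $x$ of outcome bits, up to phases. Thus $\gamma_t$ is a phase times $\alpha_{t\oplus x}$. These vectors are independent of $V_j$. They lie in the support of $\psi_0$ on block $j$, whose dimension is at most $r=4^k$.

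Rescale $\gamma_t$ to a vector $\beta_t$ of norm $\|\alpha_t\|$, taking $\beta_t=\alpha_t$ if $\gamma_t=0$. Then $a=(P_j,\alpha,\beta)$ is a probe of type (i). Put $p_t=\|\alpha_t\|^2$ and $\bar p=q^{-(n-1)}$. By Eq. (C1) and the Lipschitz property of $\Psi$,
$$\|\xi_{U,P}-\xi_a(V_j)\|^2\le L^2\sum_t(\sqrt{p_t}-\sqrt{p_{t\oplus x}})^2\le4L^2\sum_t(\sqrt{p_t}-\sqrt{\bar p})^2\le4L^2\zeta_j(U),\tag{C2}$$
where $\zeta_j(U)=\sum_t(p_t-\bar p)^2/\bar p=\sum_tp_t^2/\bar p-1$. This bound does not depend on $P$.

To average $\zeta_j$, we use $\mathbb E(V_i^\dagger|f\rangle\langle f|V_i)^{\otimes2}=(\mathbb 1+\mathrm{SWAP})/[q(q+1)]$ for any unit vector $f$. Let $\omega_J$ be the reduced state of $\psi_0$ on a set $J$ of blocks. Then
$$1+\mathbb E\zeta_j=\Big(\frac q{q+1}\Big)^{n-1}\sum_{J\not\ni j}\mathrm{Tr}\,\omega_J^2\le(1+2^{-k})^{n-1}.$$
Indeed, a set $J\not\ni j$ is determined by which of the $n-1$ links it cuts, and each cut link contributes a factor $2^{-k}$ to the purity.

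If $n>2^k$, Eq. (7) follows from $\eta\le10$. Otherwise $\mathbb E\zeta_j\le2n2^{-k}$. We bound the maximum over $P$ by a sum over $j$, where the $j$-th term is the maximum over strings whose factor $P_j$ has zero diagonal. Applying Eq. (C2), and Eq. (B2) conditionally on the other blocks with $M=4^N$, gives
$$\mathbb E\eta\le Cn\Big[0.9^{4k}+\Big(\frac{4^k+N}{16^k}\Big)^{1/4}+\sqrt{n2^{-k}}\Big]\le C'N^{3/2}2^{-k/2}.$$
Since $2^{-k/2}=\chi^{-1/6}$, this is Eq. (7). ∎

## Appendix D: Lower bounds

We use Le Cam's two-point bound. Suppose two states have expectation values differing by $\delta$, and their measurement records have total variation distance $\mathrm{TV}$. Then any estimator has mean absolute error at least $\delta(1-\mathrm{TV})/2$ on one of them. We write $d=2^N$, and $T$ for the total number of shots.

### 1. General single-copy protocols

For $P\ne\mathbb 1$, consider
$$\rho_0=(1-\epsilon)\sigma+\epsilon\,\mathbb 1/d,\qquad\rho_{P,\pm}=\rho_0\pm\epsilon P/(2d).$$
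All of these are states within infidelity $\epsilon$ of the prior. Refining a measurement loses no information, so we may assume that its elements are proportional to rank-one projectors $|x\rangle\langle x|$. The likelihood ratio of such an outcome under $\rho_{P,\pm}$ and $\rho_0$ is $1\pm y$, with $|y|\le|\langle x|P|x\rangle|/2$. Averaging $-\ln(1\pm y)$ over the sign gives
$$-\tfrac12\ln(1-y^2)\le\tfrac23y^2\le\tfrac16\langle x|P|x\rangle^2.$$
For every unit vector $x$, the mean of $\langle x|P|x\rangle^2$ over $P\ne\mathbb 1$ is $1/(d+1)$.

Summing over shots, the relative entropy of the record of $\rho_0$ with respect to that of $\rho_{P,\pm}$ has average at most $T/[6(d+1)]\le1/6$, even for adaptive protocols. By Pinsker's inequality, some choice of $P$ and sign has $\mathrm{TV}\le1/\sqrt{12}<1/3$. The two-point bound with $\delta=\epsilon/2$ proves Eq. (8).

### 2. An overlap bound for random Pauli settings

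For any Hermitian $O$, define
$$\Delta_O=\|QO\psi\|,\qquad B_O=\mathbb E_U\sum_s|\langle e_s|\psi\rangle|\,|\langle e_s|O|\psi\rangle|.$$
Note that $|\langle\psi|O|\psi\rangle|\le B_O$. If $\Delta_O>0$, let $\varphi=QO\psi/\Delta_O$ and $\psi_\pm=\sqrt{1-\epsilon}\,\psi\pm\sqrt\epsilon\,\varphi$. The expectation values of $O$ in these two states differ by $4\sqrt{\epsilon(1-\epsilon)}\,\Delta_O$.

For one shot in setting $U$, their outcome distributions have total variation distance at most $\sum_s|\langle e_s|\psi\rangle||\langle e_s|\varphi\rangle|$. Since $\Delta_O\varphi=O\psi-\langle\psi|O|\psi\rangle\psi$, the average of this distance over $U$ is at most $2B_O/\Delta_O$. Conditioning on the settings and summing over shots gives $\mathrm{TV}\le2TB_O/\Delta_O$. Therefore
$$R(O)\ge2\sqrt{\epsilon(1-\epsilon)}\,(\Delta_O-2TB_O),\tag{D1}$$
which also holds trivially when $\Delta_O=0$.

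For $O=|\mathbf 0\rangle\langle\psi|+\mathrm{h.c.}$, with $|\mathbf 0\rangle=|0\cdots0\rangle$, we have $\Delta_O^2=1-|\langle\mathbf 0|\psi\rangle|^2$. Also, $\mathbb E_U\sum_s|\langle e_s|\mathbf 0\rangle|=[(1+2\sqrt2)/3]^N$. Each amplitude of a Haar-random state has mean modulus at most $d^{-1/2}$, so
$$\mathbb E_\psi B_O\le\Big(\frac{1+2\sqrt2}{3\sqrt2}\Big)^N+2^{-N/2}\le2\cdot0.91^N.$$
Markov's inequality and Eq. (D1) give the third limit stated in the main text.

### 3. Priors of small bond dimension

For a Pauli string, $\Delta_P\ge1-|\langle\psi|P|\psi\rangle|\ge1-B_P$. Equation (D1) thus gives $R(P)\ge2\sqrt{\epsilon(1-\epsilon)}(1-3TB_P)$. Since $\mathbb E_P\,P\sigma P=\mathbb 1/d$,
$$\mathbb E_PB_P\le\mathbb E_U\sum_s\sqrt{P_\sigma(s|U)/d}.\tag{D2}$$

Choose $\lfloor N/\ell\rfloor$ disjoint intervals of $\ell$ qubits. On each, the reduced prior has rank at most $\chi^2\le2^\ell/2$. Let $K_j$ project onto its kernel on interval $j$. Then $K_j\psi=0$, and the normalized trace $\pi_j=2^{-\ell}\mathrm{Tr}K_j$ is at least $1/2$.

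Let $y_j(U,s)=\langle e_s|\mathcal M^{-1}(K_j)|e_s\rangle$ be the standard shadow estimate of $K_j$. It depends only on the settings and outcomes in interval $j$. Each single-qubit shadow $3|e\rangle\langle e|-\mathbb 1$ has trace norm 3, so $|y_j|\le3^\ell$. With $\lambda=3^{-\ell}/4$, the function $g=\prod_j(1+\lambda y_j)$ is therefore positive. Unbiasedness of shadows [1] and independence of the settings give
$$\mathbb E_U\sum_sP_\sigma(s|U)\,g=\langle\psi|\prod_j(\mathbb 1+\lambda K_j)|\psi\rangle=1.$$

If instead $s$ is uniformly distributed, the $y_j$ are independent with means $\pi_j$. Expand $K_j=\sum_Pc_PP$ in Pauli strings of weight $|P|$. Then $\mathbb Ey_j^2=\sum_P3^{|P|}c_P^2\le3^\ell\pi_j$. Since $(1+z)^{-1}\le1-z+\frac43z^2$ for $z\ge-1/4$,
$$\mathbb E(1+\lambda y_j)^{-1}\le1-\tfrac23\lambda\pi_j\le e^{-\lambda/3}.$$
The Cauchy–Schwarz inequality now bounds the right-hand side of Eq. (D2) by
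$$\Big(\mathbb E_U\sum_sP_\sigma(s|U)\,g\Big)^{1/2}\Big(\mathbb E_U\frac1d\sum_sg^{-1}\Big)^{1/2}\le\exp\Big(-\frac{\lfloor N/\ell\rfloor}{24\cdot3^\ell}\Big).$$
With $T=N_UN_M$, this proves Eq. (9). ∎
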